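# Improved Approximation Schemes for Multicast QoS Routing with No Delay Violation

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the problem of connecting a source to $K$ terminals in a directed network of $N$ nodes by a minimum cost tree that meets an end-to-end delay bound. Link delays are arbitrary nonnegative integers, and the bound may not be exceeded. Orda and Sprintson gave a scheme for this problem whose running time grows as $N^{i-1}K^{3i-2}$ for a parameter $i$. Once a lemma that they quote is corrected, their analysis gives the ratio $O(i^3K^{1/i})$, which is $O(\log^3K)$ at best. Later advances on directed Steiner trees carry over through the usual reduction only if the delays are small or the bound is relaxed.

We present two deterministic schemes that need neither concession. The first has ratio $O(\log^2K/\log\log K)$ and runs in quasi-polynomial time. This ratio is optimal for quasi-polynomial time under the Projection Games Conjecture and a subexponential-time hardness assumption on NP. The second has ratio $O(i^2K^{1/i})$ for $2\le i\le\log_2K$. After a polynomial preprocessing step, it performs $\tilde O(i^{O(i)}N^{i-1}K^4)$ arithmetic operations. Both ratios match the best ones known, in comparable time, for the problem with no delay constraint.

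**Keywords–** Multicast, Quality of Service, Directed Steiner Tree, Shallow-Light Tree, Approximation Algorithms.

A multicast tree for a real-time application should be cheap, and it must reach every receiver within a given delay. In a directed network this task contains the Directed Steiner Tree problem, whose approximability is by now well understood [2, 3, 9, 10, 11]. The standard way to add the delay bound is to make a copy of every node for every possible arrival time. This is efficient only when the delays are polynomially bounded. Rounding the delays keeps the number of copies small, but the resulting tree may exceed the bound by a factor of $1+\varepsilon$ [4, 16]. The scheme of Chimani and Spoerhase [6] has the same violation. The length-constrained algorithms of Ghuge and Nagarajan [9] assume polynomially bounded lengths.

For arbitrary delays and no violation, the best result that we know of is that of Orda and Sprintson [16, Theorem 6]. They round costs instead of delays, and keep only the arrival times generated by at most $i$ precomputed paths. Their stated ratio is $(1+\varepsilon)i(i-1)K^{1/i}$. Its proof quotes from [18] the claim that restricting a tree to $i$ levels loses a factor of $K^{1/i}$. The correct factor is $O(iK^{1/i})$ [13]; see also [10]. With this correction the argument of [16] gives $O(i^3K^{1/i})$, and $O(\log^3K)$ for the best choice of $i$. The loss is present in the reduced instance itself (Appendix A), so a better Steiner tree algorithm does not remove it.

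In this study we avoid the reduction. Our procedures never enumerate or round a delay. They enumerate costs and amounts of coverage, which can be rounded, and minimize the delay exactly. The first scheme applies this principle to the recursive greedy method of Chekuri and Pál [5], in the form for trees due to Ghuge and Nagarajan [9].

The second scheme needs more, since it can afford to guess only one node per level of recursion. It assembles the pieces of a tree by dynamic programming. Rohwedder and Zenklusen [17] use such a step for paths, with a loss that adds up over the levels, and they too store the least length for each rounded value. In a tree there is a further difficulty: two branches that are computed separately may serve the same terminals. We therefore let each piece be a mixture of solutions, all of which meet the delay requirement, and use a queue for each terminal to spread the mixture out. Randomized solutions of dynamic programs were studied by Bamas, Li and Rohwedder [1], and virtual queues are a standard tool for average constraints [15].

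Section 1 states the problem and our results. Section 2 collects the tools shared by the two schemes. Sections 3 and 4 present the schemes, and Section 5 concludes.

## 1 Model and Problem Formulation

### 1.1 Basic definitions

The network is a directed graph $G(V,E)$ with $N$ nodes and $M$ links. Each link $e$ has a cost $c_e$ and a delay $d_e$, both nonnegative integers. For $F\subseteq E$, let $C(F)$ be the total cost of $F$. Let $d_F(u,v)$ be the least delay of a path from $u$ to $v$ in $F$; it is $0$ if $u=v$ and $\infty$ if there is no path.

For a vector $x$ and a set $S$ we write $x(S)=\sum_{z\in S}x_z$. Logarithms are binary, and $\tilde O$ hides powers of $\log N$. Running times count arithmetic operations and comparisons. All numbers involved have polynomially many bits.

### 1.2 Problem formulation

**Problem RST (Restricted Steiner Tree)** *The input is $G$, a source $s$, a set $X\subseteq V\setminus\{s\}$ of $K$ terminals, and a bound $D$. The goal is a cheapest tree $\mathcal T$ rooted at $s$ with $d_{\mathcal T}(s,z)\le D$ for every $z\in X$.*

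We denote the optimal cost by $OPT$. We assume that the instance is feasible, that $K\ge4$, and that every node is reachable from $s$. It suffices to find a link set $F$ with $d_F(s,z)\le D$ for all $z\in X$, since a minimum delay tree of $F$ is then feasible and costs at most $C(F)$.

### 1.3 Related problems

Problem DST (Directed Steiner Tree) is the case in which all delays are zero. It has an $O(\log^2K/\log\log K)$-approximation in quasi-polynomial time [9, 10]. Belgi and Nutov [2] recently obtained the ratio $O(i^2K^{1/i})$ in time $N^{i+O(1)}$, improving the ratio $O(i^3K^{1/i})$ of [3, 11].

Lower bounds for DST also hold for RST. Assume the Projection Games Conjecture and $\mathrm{NP}\not\subseteq\bigcap_{0<\eta<1}\mathrm{ZPTIME}(2^{n^\eta})$. Then no quasi-polynomial algorithm has ratio $o(\log^2K/\log\log K)$ [10]. Also, no deterministic polynomial algorithm has a polylogarithmic ratio unless $\mathrm{FPT}=\mathrm{W}[1]$ [11].

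### 1.4 Our results

In the following table, no scheme violates the delay bound. The parameter $\varepsilon>0$ is fixed, $2\le i\le\log K$, and $c$ is an absolute constant.

| Scheme | Approximation ratio | Complexity |
|---|---|---|
| [16], with the corrected lemma | $O(i^3K^{1/i})$, at best $O(\log^3K)$ | $\tilde O\big((4N/\varepsilon)^{i-1}K^{3i-2}\big)$ |
| Theorem 1 | $O(\log^2K/\log\log K)$ | $N^{O(\log^{1+\varepsilon}K)}$ |
| Theorem 2 | $O(i^2K^{1/i})$ | $\tilde O\big((ci)^{3i}N^{i-1}K^{4-4/i}+N^2M\big)$ |

The ratio of Theorem 1 is asymptotically smaller even than the $\log^2K$ originally stated in [16]. It is optimal under the assumptions of [10].

Theorem 2 saves a factor of $i$ in the proven ratio, and its exponent of $K$ stays below $4$. For example, let $K=\Theta(N)$ and fix $i\ge3$. In the time that [16] needs for the ratio $O(K^{1/i})$, Theorem 2 gives the ratio $O(K^{1/(4i-6)})$.

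## 2 Preliminaries: Paths and Clusters

### 2.1 Estimates and phases

As in [14, 16], let $c^*\ge0$ be the least value such that the links of cost at most $c^*$ contain a feasible tree. It is found by binary search. If $c^*=0$ we are done. Otherwise $c^*\le OPT\le Nc^*$.

Each scheme makes one *run* for every power of two $B\in[c^*,2Nc^*]$, and returns the cheapest result. One of these $O(\log N)$ runs has $OPT\le B<2\,OPT$.

A run consists of *phases*. At the start of a phase, $Y$ is the set of terminals not yet served, $k=|Y|$, and $\Delta$ is the power of two in $[B/k,2B/k)$. The phase buys links that reach some terminals of $Y$ from $s$ within delay $D$. If it fails to do so, the run is abandoned.

### 2.2 Path aggregation

The following lemma is standard [12, 16].

**Lemma 1** *Given $\beta>0$, the following can be done for all pairs $u,v$ in total time $O(N^2M+N^3\log N)$. We either determine that no $u$–$v$ path costs at most $\beta$, or find a $u$–$v$ path of cost at most $2\beta$ whose delay is at most that of every $u$–$v$ path of cost at most $\beta$.*

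**Proof:** Give link $e$ the rounded cost $\lfloor Nc_e/\beta\rfloor$. A path of cost at most $\beta$ has rounded cost at most $N$. A simple path of rounded cost at most $N$ has cost at most $2\beta$. For each $u$, run Dijkstra's algorithm on $V\times\{0,\dots,N\}$ to find the fastest walks of rounded cost at most $N$, and remove their cycles. ■

For a power of two $\mu$ with $1\le\mu<10k$, let $\mathcal P^\mu(u,v)$ be the path obtained for $\beta=\mu\Delta$. Let $d^\mu(u,v)$ be its delay, or $\infty$ if no path was found. All such $\beta$ are powers of two in $[c^*/K,40Nc^*]$. Hence the paths for all runs and phases can be precomputed in time $O(N^2M\log^2N)$.

### 2.3 The reference tree and its clusters

The objects of this subsection are used only in the analysis. Fix a phase of a run with $B\ge OPT$, and transform an optimal tree as follows.

1. Keep only the paths to $Y$, and hang a new leaf from each $z\in Y$.
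2. Split the nodes that have more than two children.
3. Bypass every non-root node that has one child.
4. Hang one more leaf from each leaf.

The result is the *reference tree* $\mathcal R$. Its nodes are copies of nodes of $G$, and each has at most two children. Each of its *arcs* stands for a possibly empty path of the optimal tree, and inherits the cost and delay of that path. There are at most $3k$ arcs. The $k$ leaves are copies of the terminals in $Y$, and they are entered by empty paths, called *terminal arcs*. When a node of $\mathcal R$ appears where a node of $G$ is expected, we mean the node that it copies.

The *mass* $\mu(e)$ of an arc is the least power of two that is at least $\max\{1,c_e/\Delta\}$. Terminal arcs have mass $1$, and
$$\mu(\mathcal R)\le3k+2\,OPT/\Delta\le5k.$$
By Lemma 1, if the path of $\mathcal R$ from $a$ down to $b$ has mass at most $\mu$, then
$$d^\mu(a,b)\le d_{\mathcal R}(a,b).\tag{1}$$

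**Definition 1 (Cluster)** *A cluster $J$ is a nonempty set of arcs that forms a subtree of $\mathcal R$, together with a node $y(J)$ of this subtree, called its exit. The exit differs from the root $r(J)$ of the subtree, called its top. No node of $J$ other than the top and the exit may have an outgoing arc outside $J$.*

Let $Y(J)$ be the set of terminals whose terminal arcs lie in $J$, so that $|Y(J)|\le\mu(J)$. The tree $\mathcal R$ is itself a cluster, with any leaf as its exit. Partitions of the following kind go back to Frederickson [8].

**Lemma 2** *Let $\omega$ be a positive weight function on the arcs, and let $\theta>0$. Every cluster $J$ can be partitioned into at most $\max\{1,12\,\omega(J)/\theta\}$ clusters, called pieces, such that:*

1. *each piece has weight at most $\theta$ or is a single arc;*
2. *the top of each piece is $r(J)$ or the exit of another piece;*
3. *$y(J)$ is the exit of a piece.*

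**Proof:** If $\omega(J)\le\theta$, take $J$ itself. Otherwise, visit the nodes $b\ne r(J)$ of $J$ from the bottom up. Let $U(b)$ consist of the arc entering $b$ and the arcs of $J$ reachable from $b$ without passing through a marked node strictly below $b$. Mark $b$ if $\omega(U(b))>\theta$.

An arc lies in $U(b)$ for at most two marked nodes $b$: its head, and the nearest marked node at or above its tail. Hence, after also marking $y(J)$, there are $n\le2\omega(J)/\theta+1\le3\omega(J)/\theta$ marks. Now mark $r(J)$ and the lowest common ancestors of all marked pairs. There are at most $2n$ marks in total.

Each arc $(a,b)$ of $J$ with $a$ marked starts a piece. If $b$ is marked, the piece is this arc. Otherwise it also contains all arcs reachable from $b$ through unmarked nodes; it is then a subset of $U(b)$ and has weight at most $\theta$. There are at most $4n$ pieces.

Since the marks are closed under lowest common ancestors, a piece has at most one marked node besides its top. Take this node as the exit, or any leaf of the piece if there is none. An unmarked node keeps all its outgoing arcs in its piece, so the pieces are clusters. Every marked node other than $r(J)$ is the exit of the piece that enters it, which proves items 2 and 3. ■

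The *skeleton* of the partition is the tree with one arc for each piece, leading from its top to its exit.

An *exit vector* $\delta:V\to[0,\infty]$ gives the delay still to be incurred after leaving through each node. For a node $a$ of $J$, define
$$\lambda(a)=\max_b\,\{d_{\mathcal R}(a,b)+\delta_J(b)\}.$$
Here $b$ ranges over the nodes of $J$ at or below $a$, and $\delta_J(b)$ equals $\delta(b)$ if $b=y(J)$ and $0$ otherwise. The *delay of $J$* is $d_\delta(J)=\lambda(r(J))$. In particular $d_0(\mathcal R)\le D$. If $P$ is a piece of $J$ with top $a$ and exit $b$, the definition gives
$$\delta'(b)\le\lambda(b)\quad\Longrightarrow\quad d_{\delta'}(P)\le\lambda(a).\tag{2}$$

The algorithms build the following counterpart of a cluster.

**Definition 2 (Branch)** *A branch at $u$ is a triple $(F,Z,v)$ with $F\subseteq E$, $Z\subseteq X$ and $v\in V\cup\{\bot\}$. It has delay at most $d$ for the exit vector $\delta$ if $d_F(u,z)\le d$ for all $z\in Z$ and, when $v\ne\bot$, also $d_F(u,v)+\delta(v)\le d$.*

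## 3 First Approximation Scheme: best ratio, in quasi-polynomial time

### 3.1 Procedure GREEDY

Fix an integer $m$ with $2\le m\le K$. Procedure $\mathrm{GREEDY}_j(u,v,\delta,\beta,q,S)$ looks for a fast branch at $u$ that exits at $v$, has budget $\beta$, and serves exactly $q$ terminals of $S$. Here $\delta$ is a number, viewed as a constant exit vector. The procedure either fails or returns a branch together with a delay label.

A *pattern* for this call consists of:

- a rooted tree with at most $12m$ arcs, whose nodes are copies of nodes of $G$;
- a root that copies $u$, and a distinguished non-root node that copies $v$;
- positive integer budgets $\beta_e$ on the arcs, with sum at most $\beta$;
- nonnegative integer quotas $q_e$ on the arcs, with sum $q$.

For each tree we fix an order of the arcs in which every arc follows those below it.

> **Procedure** $\mathrm{GREEDY}_0$. Let $\mu$ be the largest power of two not exceeding $\beta$. Set $Z=\emptyset$ if $q=0$, set $Z=\{v\}$ if $q=1$ and $v\in S$, and fail otherwise. Return $(\mathcal P^\mu(u,v),Z,v)$ with label $d^\mu(u,v)+\delta$, or fail if this label is infinite.
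>
> **Procedure** $\mathrm{GREEDY}_j$, $j\ge1$. For every pattern do the following.
> 1. Set $\delta_b=\delta$ at the distinguished node and $\delta_b=0$ at all other nodes. Set $Z=\emptyset$.
> 2. For each arc $e=(a,b)$ in order, call $\mathrm{GREEDY}_{j-1}(a,b,\delta_b,\beta_e,q_e,S\setminus Z)$. If it fails, discard the pattern. Otherwise add its terminals to $Z$, and replace $\delta_a$ by the maximum of $\delta_a$ and its label.
> 3. Form the union of the branches, with exit $v$ and label $\delta_{\rm root}$.
>
> Return the result with the least label, or fail if there is none.

*Figure 1: Procedure GREEDY*

By induction, a returned branch $(F,Z,v)$ satisfies $C(F)\le2\beta\Delta$, $Z\subseteq S$ and $|Z|=q$. Its delay is at most its label. Indeed, going up the pattern, $\delta_a$ bounds the delay from $a$ to every terminal served below $a$. If the distinguished node is at or below $a$, it also bounds $d_F(a,v)+\delta$.

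**Lemma 3** *Let $J$ be a cluster with at most $m^j$ arcs, top $u$, exit $v$ and mass at most $\beta$. If $q\le\lceil|Y(J)\cap S|/(j+1)\rceil$, then $\mathrm{GREEDY}_j(u,v,\delta,\beta,q,S)$ returns a branch with label at most $d_\delta(J)$.*

**Proof:** For $j=0$ the cluster is one arc. If $q=1$, this is the terminal arc of $v\in S$. The claim follows from (1).

For $j\ge1$, apply Lemma 2 with unit weights and $\theta=m^{j-1}$. This gives at most $12m$ pieces $P_e$, each with at most $m^{j-1}$ arcs. Take the skeleton as the tree of a pattern, with $\beta_e=\mu(P_e)$ and with $y(J)$ distinguished.

We choose the quotas in the order of processing. Let $Z_e$ be the set served before arc $e$; it depends only on the earlier quotas. Put
$$q_e=\min\Big\{q-|Z_e|,\ \big\lceil|(Y(P_e)\cap S)\setminus Z_e|/j\big\rceil\Big\}.$$
By the induction hypothesis and (2), every call succeeds, and $\delta_a\le\lambda(a)$ holds throughout.

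It remains to check that the quotas sum to $q$. Suppose that the final set $Z$ has $|Z|<q$. Then the second term was the minimum at every step. The sets $Y(P_e)$ partition $Y(J)$, so
$$j|Z|\ge|Y(J)\cap S|-|Z|.$$
Hence $|Z|\ge\lceil|Y(J)\cap S|/(j+1)\rceil\ge q$, a contradiction. ■

### 3.2 Approximation Scheme

Let $h=\lceil\log_m3K\rceil$. In each phase, the first scheme picks any $z\in Y$ and calls
$$\mathrm{GREEDY}_h\big(s,\,z,\,0,\,5k,\,\lceil k/(h+1)\rceil,\,Y\big).$$
It buys the returned branch if the label is at most $D$. Otherwise it abandons the run.

**Theorem 1** *For every integer $2\le m\le K$, the first scheme returns a feasible solution of Problem RST of cost $O(\log^2K/\log m)\cdot OPT$, in time $N^{O(m\log K/\log m)}$. In particular, for every fixed $\varepsilon>0$, the ratio $O(\log^2K/\log\log K)$ is attained in time $N^{O(\log^{1+\varepsilon}K)}$.*

**Proof:** Every completed run is feasible. Consider the run with $OPT\le B<2\,OPT$. By Lemma 3 with $J=\mathcal R$, every phase succeeds. It costs at most $10k\Delta\le20B$ and serves at least a $1/(h+1)$ fraction of $Y$. There are at most $1+(h+1)\ln K$ phases, which gives the ratio.

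Budgets and quotas are at most $5N$, so a call has $N^{O(m)}$ patterns. The recursion has depth $h$, which gives the running time. For the last claim, assume without loss of generality that $\varepsilon\le1$, and take $m=\lceil\log^\varepsilon K\rceil$. ■

## 4 Second Approximation Scheme: polynomial time for fixed $i$

Procedure GREEDY guesses all the nodes of a skeleton together. We now replace this step by a dynamic program that makes recursive calls for one node at a time.

### 4.1 A hierarchy of clusters

Fix $i$ with $2\le i\le\log K$. In a phase with $k$ terminals, let $\alpha$ be the integer with $5k\le2^\alpha<10k$. Put
$$h=\min\{i,\alpha\},\qquad\sigma_j=2^{\lfloor j\alpha/h\rfloor}\ \ (1\le j\le h),\qquad m=2^{\lceil\alpha/h\rceil}.$$
Then $h\ge2$, $\sigma_h=2^\alpha$, and
$$2\le\sigma_j/\sigma_{j-1}\le m,\qquad\sigma_1^2\le\sigma_2,\qquad m\le2(10k)^{1/i}.$$
We also use
$$\kappa=2^{-12},\qquad\gamma=\kappa/h,\qquad\Lambda=24m,\qquad H=\Lambda/\gamma.$$
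Both $1/\gamma$ and $H$ are integers.

For the analysis, call $\mathcal R$ the cluster of *level* $h$. For $j=h,\dots,3$, partition each level-$j$ cluster by Lemma 2, with $\omega=\mu$ and $\theta=\sigma_{j-1}$. The pieces of mass at most $\sigma_{j-1}$ are *light*, and they are the clusters of level $j-1$. The other pieces are single *heavy* arcs, and none of them is a terminal arc. Thus a level-$j$ cluster has mass at most $\sigma_j$ and at most $12m$ pieces.

The *loss* of a cluster accounts for its cost and for the rounding errors made below. For a level-2 cluster, let $\ell(J)=3\kappa\sigma_2+\gamma\sigma_2$. For a cluster of level $j\ge3$, let
$$\ell(J)=\gamma\sigma_j+\sum_{P\text{ light}}\big(\ell(P)+\gamma\sigma_{j-1}\big)+\sum_{e\text{ heavy}}\kappa\mu(e).$$

**Lemma 4** *Every level-$j$ cluster $J$ has $\ell(J)\le\sigma_j/32$.*

**Proof:** Let $n_g$ be the number of level-$g$ clusters within $J$. We have $n_j=1$, and Lemma 2 gives $n_g\le n_{g+1}+12\mu(J)/\sigma_g$. The sizes $\sigma_g$ at least double from level to level, so $n_g\le1+24\mu(J)/\sigma_g$. Hence $n_g\sigma_g\le25\sigma_j$.

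Expanding the definition of $\ell$ gives
$$\ell(J)\le\kappa\mu(J)+3\kappa n_2\sigma_2+\sum_{g=2}^j2\gamma n_g\sigma_g\le(1+75+50)\kappa\sigma_j\le\sigma_j/32.\qquad■$$

### 4.2 Plans

We measure costs by $\hat C(F)=\kappa C(F)/(2\Delta)$, so that $\hat C(\mathcal P^\mu(u,v))\le\kappa\mu$.

A plan summarizes a random branch. Its delay is a worst-case bound, while its other components are averages.

**Definition 3 (Plan)** *A plan at $u$ for the exit vector $\delta$ is a record $\pi=(x,c,p,d)$. Here $x\ge0$ is a vector of credits indexed by $X$, $c\ge0$ is a price, and $d<\infty$ is a delay. The component $p$ is a probability distribution on $\{v:\delta(v)<\infty\}\cup\{\bot\}$. The plan is open if $p(\bot)=0$, and closed if $p(\bot)=1$.*

**Definition 4 (Realizable plan)** *A plan is $t$-realizable if the following holds for every $S\subseteq X$ and every function $\phi:V\cup\{\bot\}\to\mathbb Q$. There is a branch $(F,Z,v)$ at $u$, with delay at most $d$ for $\delta$ and with $p(v)>0$, such that*
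$$t\,|Z\cap S|-\hat C(F)+\phi(v)\ \ge\ x(S)-c+p\cdot\phi.\tag{3}$$

Write $1_v$ for the distribution concentrated on $v$, and $1_Z$ for the indicator vector of $Z$. We start from three kinds of plans, using each only when its delay is finite.

- The *empty plans* at $u$ are $(0,0,1_\bot,0)$ and $(0,0,1_u,\delta(u))$. Both are $0$-realizable.
- A *path plan* is $(0,\kappa\mu,1_v,d^\mu(u,v)+\delta(v))$. It is $0$-realizable by $\mathcal P^\mu(u,v)$.
- A *broom* is given by an exit $v$, a hub $g$, and a set $Z$ of at most $\sigma_1$ terminals. It has $x=\Lambda1_Z$, $c=3\kappa\sigma_2$ and $p=1_v$. Its delay is the maximum of $d^{\sigma_2}(u,v)+\delta(v)$ and of $d^{\sigma_2}(u,g)+d^{\sigma_1}(g,z)$ over $z\in Z$. It is $\Lambda$-realizable by the union of these paths, since $\sigma_1^2\le\sigma_2$.

Plans are combined by three operations. Each result keeps pointers to its operands.

- **Average.** Given plans at $u$ for $\delta$, average their $x$, $c$ and $p$, and take the largest $d$.
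- **Join.** Given plans $\pi_1,\pi_2$ at $u$ for $\delta$, with $\pi_2$ closed, form $(x_1+x_2,\ c_1+c_2,\ p_1,\ \max\{d_1,d_2\})$.
- **Stack.** Let $\rho$ assign to some nodes $v$ a plan $\rho_v=(x^v,c^v,p^v,d^v)$ at $v$ for $\delta$. Define $\delta_\rho(v)=d^v$ at these nodes, and $\delta_\rho(v)=\infty$ elsewhere. Given an open plan $\pi=(x,c,p,d)$ at $u$ for $\delta_\rho$, form the following plan at $u$ for $\delta$:
$$\pi\circ\rho=\Big(x+\sum_vp(v)x^v,\ \ c+\sum_vp(v)c^v,\ \ \sum_vp(v)p^v,\ \ d\Big).$$

**Lemma 5**

1. *An average of $t$-realizable plans is $t$-realizable.*
2. *Suppose that $\pi$ is $t_1$-realizable, and that each $\rho_v$ is $t_2$-realizable with all credits at most $b$. Then $\pi\circ\rho$ is $\max\{t_1+b,t_2\}$-realizable.*
3. *The same bound holds for a join, with $\pi_1,\pi_2$ in the roles of $\pi,\rho_v$.*

**Proof:** The right side of (3) is linear in the plan. For item 1, realize the operand for which it is largest.

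For item 2, fix $S$ and $\phi$. Let $\phi'(v)=x^v(S)-c^v+p^v\cdot\phi$ where $\rho_v$ exists, and $\phi'=0$ elsewhere. Realizing $\pi$ for $(S,\phi')$ gives a branch $(F_1,Z_1,v)$ with
$$t_1|Z_1\cap S|-\hat C(F_1)+\phi'(v)\ge x(S)-c+p\cdot\phi'.$$
The right side is exactly the right side of (3) for $\pi\circ\rho$.

Next realize $\rho_v$ for $(S\setminus Z_1,\phi)$. Its credits are at most $b$, so the resulting branch $(F_2,Z_2,v')$ satisfies
$$t_2|(Z_2\cap S)\setminus Z_1|-\hat C(F_2)+\phi(v')\ge\phi'(v)-b\,|Z_1\cap S|.$$
Adding the two inequalities proves (3) for $(F_1\cup F_2,Z_1\cup Z_2,v')$. This branch has delay at most $d$, because $d_{F_1}(u,v)+d^v\le d$. Its exit has probability at least $p(v)p^v(v')>0$.

For item 3, realize $\pi_1$ for $(S,\phi)$, then realize $\pi_2$ for $(S\setminus Z_1,0)$, and add the inequalities in the same way. Keep the exit of the first branch. ■

Thus overlap between the operands increases $t$ only additively, provided that the credits are small. The proof is also a deterministic procedure for finding the branch.

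### 4.3 Procedures BUILD and BALANCE

Both procedures receive a node $u$, an exit vector $\delta$, weights $w\in[0,1]^X$ and a target $\nu$. They look for a fast open plan at $u$ whose *value* $w\cdot x-c$ is at least $\nu$. Procedure BUILD assembles pieces, and Procedure BALANCE reduces the credits of the result.

For $j\ge3$, Procedure $\mathrm{BUILD}_j$ fills a table of *rows* $A[n,f,\nu']$. The index $n\in\{0,\dots,12m\}$ counts pieces, and $f$ is either "open" or "closed". The index $\nu'$ lies on the grid $\Gamma_j=\gamma\sigma_{j-1}\mathbb Z$ and satisfies $|\nu'|\le13m\sigma_{j-1}$.

A row has a cell for each $v\in V$. The cell keeps a plan at $v$ for $\delta$, namely the one of least delay offered to it. Offers with an index out of range are ignored.

> **Procedure** $\mathrm{BUILD}_2(u,\delta,w,\nu)$. Among the brooms at $u$ that have value at least $\nu$ and use only terminals of positive weight, return one of least delay. Fail if there is none.
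>
> **Procedure** $\mathrm{BUILD}_j(u,\delta,w,\nu)$, $j\ge3$.
> 1. Put the empty plans in the rows $A[0,f,0]$.
> 2. For $n=1,\dots,12m$, first for $f=$ closed and then for $f=$ open, make the following offers at every node $v$.
>    - (a) For each row $\rho=A[n-1,f,\nu_1]$ and each $\nu_2\in\Gamma_j$ with $|\nu_2|\le\sigma_{j-1}$, call $\mathrm{BALANCE}_{j-1}(v,\delta_\rho,w,\nu_2)$. If it returns $\pi$, offer $\pi\circ\rho$ to $A[n,f,\nu_1+\nu_2]$.
>    - (b) For each such row $\rho$ and each power of two $\mu\in(\sigma_{j-1},\sigma_j]$, let $\pi$ be the fastest path plan at $v$ for $\delta_\rho$ with parameter $\mu$, if there is one. Offer $\pi\circ\rho$ to $A[n,f,\nu_1-\kappa\mu]$.
>    - (c) For all $n_1+n_2=n$ and all $\nu_1,\nu_2$, join the plans at $v$ in $A[n_1,f,\nu_1]$ and $A[n_2,\text{closed},\nu_2]$. Offer the result to $A[n,f,\nu_1+\nu_2]$. Here $n_2\ge1$, and $n_1=0$ is allowed only if $f$ is open.
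> 3. Return the fastest plan at $u$ in the open rows with $\nu'\ge\nu$. Fail if there is none.
>
> **Procedure** $\mathrm{BALANCE}_j(u,\delta,w,\nu)$, $j\ge2$.
> 1. Set $q^1_z=0$ for all $z\in X$.
> 2. For $\tau=1,\dots,H$:
>    - (a) Set $w^\tau_z=w_z\max\{0,\,1-(q^\tau_z+\Lambda)/H\}$ and $\nu^\tau=\nu-(w\cdot q^\tau)/H$.
>    - (b) Let $\pi^\tau=\mathrm{BUILD}_j(u,\delta,w^\tau,\nu^\tau)$, with credits $x^\tau$ and price $c^\tau$. Fail if this call fails.
>    - (c) Set $q^{\tau+1}_z=\max\{0,\,q^\tau_z+x^\tau_z-1\}$.
> 3. Return the average of $\pi^1,\dots,\pi^H$.

*Figure 2: Procedures BUILD and BALANCE*

The number $\kappa\mu$ in step 2(b) of BUILD lies on $\Gamma_j$, since $\kappa=h\gamma$ and $\sigma_{j-1}$ divides $\mu$.

The next lemma holds in every run, whether or not $B\ge OPT$.

**Lemma 6** *A plan returned by $\mathrm{BUILD}_j$ or $\mathrm{BALANCE}_j$ is open and $(j-1)\Lambda$-realizable. It has value at least $\nu$, and $x_z=0$ whenever $w_z=0$. Its credits are at most $\Lambda$ in the case of BUILD, and at most $2$ in the case of BALANCE.*

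**Proof:** We use induction on $j$, treating BUILD before BALANCE. For $\mathrm{BUILD}_2$ the claims follow from the definition of a broom.

*Procedure $\mathrm{BUILD}_j$, $j\ge3$.* Each plan in $A[n,f,\nu']$ has the following properties:

- it is open or closed according to $f$;
- its value is at least $\nu'$;
- its credits are at most $2n$, and vanish where $w$ does;
- it is $((j-2)\Lambda+2n)$-realizable.

These hold for the empty plans. Stacking and joining preserve the first three by their definitions and the induction hypothesis, and preserve the fourth by Lemma 5. The claims follow because $2n\le\Lambda$.

*Procedure $\mathrm{BALANCE}_j$.* Only the credit bound and the value need proof. If $x_z^\tau>0$ then $w^\tau_z>0$, and hence $q_z^\tau+\Lambda<H$. As $x^\tau_z\le\Lambda$, the queue $q_z$ never exceeds $H$. The update rule gives $q_z^{H+1}\ge\sum_\tau x_z^\tau-H$. Therefore the average credit is at most $2$.

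Whenever $x^\tau_z>0$, we have $w_z^\tau=w_z(1-(q_z^\tau+\Lambda)/H)$. Hence the inequality $w^\tau\cdot x^\tau-c^\tau\ge\nu^\tau$ can be rewritten as
$$w\cdot x^\tau-c^\tau\ \ge\ \nu+\frac1H\sum_zw_z\big[(q_z^\tau+\Lambda)x_z^\tau-q_z^\tau\big].\tag{4}$$

Let $\psi(q)=q^2/2+q$. For $q\ge0$, $0\le x\le\Lambda$ and $q'=\max\{0,q+x-1\}$, we claim that
$$\psi(q')-\psi(q)\le(q+\Lambda)x-q.$$
If $q'=0$, the left side is at most $-q$. Otherwise it equals $qx-q+(x^2-1)/2$. The claim holds in both cases.

Thus, for each $z$, the brackets in (4) sum over $\tau$ to at least $\psi(q_z^{H+1})-\psi(0)\ge0$. Averaging (4) over $\tau$ shows that the returned plan has value at least $\nu$. ■

We now compare the procedures with the reference tree. Write $w(J)$ for $w(Y(J))$.

**Lemma 7** *Let $J$ be a level-$j$ cluster with top $u$, and let $d_\delta(J)<\infty$.*

1. *If $\nu\le w(J)-\ell(J)+\gamma\sigma_j$, then $\mathrm{BUILD}_j(u,\delta,w,\nu)$ returns a plan of delay at most $d_\delta(J)$.*
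2. *If $\nu\le w(J)-\ell(J)$, then so does $\mathrm{BALANCE}_j(u,\delta,w,\nu)$.*

**Proof:** We use induction on $j$.

*Item 1 implies item 2.* We have $\Lambda/H=\gamma$, $w_z\le1$ and $|Y(J)|\le\sigma_j$. Therefore
$$w^\tau(J)\ge w(J)-(w\cdot q^\tau)/H-\gamma\sigma_j.$$
So $\nu^\tau\le w^\tau(J)-\ell(J)+\gamma\sigma_j$, and item 1 applies in every round. Each $\pi^\tau$ has delay at most $d_\delta(J)$, and hence so does their average.

*Item 1 for $j=2$.* Partition $J$ by Lemma 2, with $\omega=\mu$ and $\theta=\sigma_1$. There are at most $12m$ pieces, and those that contain a terminal arc have mass at most $\sigma_1$. Choose a piece $P$ with $w(P)\ge w(J)/(12m)$.

Consider the broom with exit $y(J)$, hub $r(P)$, and the terminals of $Y(P)$ that have positive weight. Its value is $\Lambda w(P)-3\kappa\sigma_2\ge w(J)-3\kappa\sigma_2\ge\nu$. By (1), its delay is at most $d_\delta(J)$.

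*Item 1 for $j\ge3$.* We assign a number $\nu_P\in\Gamma_j$ to each piece $P$ of $J$.

- For a light piece, $\nu_P$ is $w(P)-\ell(P)$ rounded down to the grid. By Lemma 4 and $w(P)\le\sigma_{j-1}$, we have $|\nu_P|\le\sigma_{j-1}$.
- For a heavy arc $e$, $\nu_P=-\kappa\mu(e)$.

Every partial sum of these numbers is within the range of the table. Heavy arcs carry no terminals, so the definition of $\ell$ gives
$$\sum_P\nu_P\ge w(J)-\ell(J)+\gamma\sigma_j\ge\nu.$$

For a node $a$ of the skeleton, let $n(a)$ be the number of pieces below it, and let $\nu(a)$ be the sum of their numbers. Let $f(a)$ be "open" exactly when $y(J)$ is at or below $a$. We claim that row $A[n(a),f(a),\nu(a)]$ holds at $a$ a plan of delay at most $\lambda(a)$.

At a leaf of the skeleton, an empty plan proves the claim. Otherwise, consider a piece $P$ from $a$ to $b$, and let $\rho=A[n(b),f(b),\nu(b)]$. By the claim for $b$, we have $\delta_\rho(b)\le\lambda(b)$. By (2), it follows that $d_{\delta_\rho}(P)\le\lambda(a)$.

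If $P$ is light, apply item 2 at level $j-1$ to step 2(a). If $P$ is heavy, apply (1) to step 2(b). In either case, row $A[n(b)+1,f(b),\nu(b)+\nu_P]$ receives at $a$ a plan of delay at most $\lambda(a)$.

Step 2(c) then joins the plans of the pieces that leave $a$. If $a=y(J)$, it also joins the open empty plan, whose delay is $\delta(a)\le\lambda(a)$. At most one of the joined plans is open, so these joins are permitted. This proves the claim for $a$.

Taking $a=r(J)$ proves item 1. ■

**Lemma 8** *For an absolute constant $c_0$, a call of $\mathrm{BALANCE}_h$ and the realization of its plan take*
$$O\big((c_0m^3h^3N)^{h-2}\,mhNK\log K\big)$$
*operations.*

**Proof:** In $\mathrm{BUILD}_2$ the exit is chosen independently of the hub, in time $O(N)$. For each hub $g$, scan the terminals of positive weight in increasing order of $d^{\sigma_1}(g,z)$. Keep the $\sigma_1$ heaviest ones in a heap, and stop when the target is reached. Thus $\mathrm{BALANCE}_2$ takes $T_2=O(HNK\log K)$ operations, where $H=O(mh)$.

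For $j\ge3$ the table has $O(m^2h)$ rows, and step 2(a) makes $O(m^2h^2N)$ recursive calls. Stacking a plan costs $O(N)$ for each node in the support of its distribution. This support has size at most $H$ at level 2 and at most $N$ at higher levels. So stacking is covered by the bound $T_{j-1}$ for the call itself.

Steps 2(b) and 2(c) take $O(m^4h^2N^2)$ operations. This is $O(m^2h^2N\,T_2)$, because $m\le H$ and $m=O(K)$. With $H$ rounds of BUILD, we obtain $T_j\le c_0m^3h^3N\,T_{j-1}$.

To realize the plan, follow the proof of Lemma 5. At each level it enters one operand of an average, $O(m)$ table entries, and at most $12m$ plans of the next level. It therefore visits $O((12m)^{h-2})$ records. An average or a broom takes $O(HN)$ operations, and any other record takes $O(N^2)$. Records of the latter kind occur only if $h\ge3$. The total is within the stated bound. ■

The numbers stay short. Along a chain of stack operations the denominators multiply, so the credits, prices and probabilities of a level-$j$ plan are multiples of $\kappa H^{-b_j}$, where $b_2=1$ and $b_j=12m\,b_{j-1}+1$. Hence $b_h=2^{O(i)}K$, which is polynomial in $K$. Each weight is a product of at most $h$ factors formed from such numbers. Delays are only added and compared.

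### 4.4 Approximation Scheme

In each phase, the second scheme calls $\mathrm{BALANCE}_h(s,0,1_Y,k/2)$. If the call fails, or its plan has delay above $D$, the run is abandoned. Otherwise the scheme realizes the plan for $S=Y$ and $\phi=0$. It buys the resulting set $F$ and removes $Z$ from $Y$.

**Theorem 2** *For every integer $2\le i\le\log K$, the second scheme returns a feasible solution of Problem RST of cost $O(i^2K^{1/i})\cdot OPT$. It performs*
$$O\big((ci)^{3i}N^{i-1}K^{4-4/i}\log^3N+N^2M\log^2N\big)$$
*operations. The constant $c$ and the constants hidden in the $O$-notation are absolute.*

**Proof:** Every completed run is feasible. Consider a successful phase, and let $t=(h-1)\Lambda=O(ik^{1/i})$. By Lemma 6 and (3),
$$t\,|Z\cap Y|\ge\hat C(F)+k/2.\tag{5}$$
So the phase serves at least $k/(2t)$ terminals, and every run has $O(iK^{1/i}\log K)$ phases. Multiply this by the $O(\log N)$ runs and by the bound of Lemma 8, using $h\le i$ and $m\le2(10K)^{1/i}$. This gives the first term of the running time. The second term is the preprocessing of Section 2.2.

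Now consider the run with $OPT\le B<2\,OPT$. By Lemma 4, $\ell(\mathcal R)\le10k/32<k/2$. Also $1_Y(\mathcal R)=k$ and $d_0(\mathcal R)\le D$. Hence, by Lemma 7, every phase succeeds.

By (5), the cost of a phase per newly served terminal is at most
$$2\Delta t/\kappa=O\big(iB\,k^{1/i-1}\big).$$
The function $k^{1/i-1}$ is decreasing, so the total cost is
$$O\Big(iB\sum_{k=1}^Kk^{1/i-1}\Big)=O\big(i^2K^{1/i}\big)\cdot OPT.\qquad■$$

**Note 1** Theorems 1 and 2 also hold when each terminal $z$ has its own bound $D_z$. Let $D=\max_zD_z$. Replace $z$ as a terminal by a new node, attached to $z$ by a link of cost $0$ and delay $D-D_z$. This at most doubles $N$. ■

## 5 Discussion

We have shown that an exact delay bound, with delays of any magnitude, can be met at the best approximation ratios known for directed Steiner trees. In quasi-polynomial time this determines the approximability of Problem RST up to a constant factor, under the assumptions of [10]. In polynomial time, the exponent of $K$ in the complexity no longer grows with the accuracy parameter $i$.

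We do not improve the ratios known for Problem DST itself. The constants in Theorem 2 are large, and we have not tried to reduce them, so its advantage is asymptotic. Our schemes also solve Problem RST directly. We do not know whether there is a polynomial-size reduction to Problem DST that keeps the delay bound and loses only a constant factor in cost.

## Appendix A: The loss of height reduction

This appendix explains why Theorems 1 and 2 do not follow by applying a newer DST algorithm to the graph constructed in [16]. Bounds of the following type are known for trees on a line [7]. We include a short proof.

Consider the network with nodes $z_0=s,z_1,\dots,z_K$, in which all nodes but $s$ are terminals. For all $a<b$ there is a link $(z_a,z_b)$ of cost $b-a$ and delay $1$. Let $D=K$. Then $OPT=K$.

**Lemma 9** *If $\binom{i+t}{i}\le K/2$, then every tree of depth at most $i$ that spans this network from $s$ costs at least $tK/2$.*

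**Proof:** For $1\le b\le K$ and $1\le g\le i$, let $n^b_g$ count the tree links $(z_a,z_{a'})$ with $a<b\le a'$ whose head has depth $g$. The cost of the tree is $\sum_b\sum_gn^b_g$.

Passing from $b$ to $b+1$ removes the link that enters $z_b$, and adds only links whose heads are one level deeper. So the vectors $n^b$ decrease strictly in lexicographic order, and are distinct. At most $\binom{i+t}{i}\le K/2$ of them have coordinate sum at most $t$. The lemma follows. ■

For $i\le\frac14\log K$ we may take $t=\lfloor iK^{1/i}/(4e)\rfloor$. So the loss of height reduction is $\Omega(iK^{1/i})$, and the bound $K^{1/i}$ quoted in [16, Lemma 3] fails for large $i$. For polylogarithmic $i$, the inequality $\binom{i+t}{i}\le(i+1)^t$ gives a loss of $\Omega(\log K/\log\log K)$.

In this network all paths between two given nodes have the same cost, and the direct link is the fastest. The direct links are therefore a valid choice for the aggregated paths of [16, Section 5]. With this choice, the graph built there in $i$ rounds contains only arrival times up to $i$, apart from the final copies of the terminals. Each of its Steiner trees then projects to a subgraph that reaches all terminals within $i$ links. By Lemma 9, even an exact DST algorithm on that graph incurs the above loss.
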